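\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\renewcommand{\arraystretch}{1.2}

\begin{document}

\title{Deciding Mutation-Acyclicity of Small Quivers by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Much of the theory of cluster algebras requires a quiver that can be mutated to an acyclic one.
Armstrong-Williams, Hirst, Jackson, and Lee stated a criterion for this property for quivers on 4 vertices with weights at most 2, with a computer-assisted proof.
That criterion is false as stated, and its authors have since corrected it, again with a computer.
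We give a short counterexample to the original statement and prove a complete corrected criterion by hand.
One lemma on acyclic quivers and eighteen table rows replace the census of 667 quivers.
\end{abstract}

\maketitle

\section{Introduction}

Quiver mutation is the combinatorial operation behind cluster algebras.
The best understood quivers are the \emph{mutation-acyclic} ones, which some sequence of mutations frees of oriented cycles.
On 3 vertices they are recognized by the Markov constant \cite{BBH}.
On 4 vertices the problem is harder, even for small weights, since a typical mutation class is infinite.

Armstrong-Williams, Hirst, Jackson, and Lee \cite[Theorem 2.9]{AHJL1} studied the quivers on 4 vertices with weights at most 2.
They searched the mutation classes of all 667 connected ones, to depths of up to 12, and asserted that there are only two obstructions to mutation-acyclicity: a non-mutation-acyclic triangle somewhere in the class, and the dreaded torus.
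\emph{This assertion is false, so it cannot be proved as printed.}
Its authors report the error in \cite{AHJL2}.
In Section 6 of that paper they correct the criterion and recover their counts, using certificates verified by a program.

In this paper, we prove the full classification without a computer.
Theorem \ref{thm:main} keeps the two original conditions, adds two more, and decides every quiver in the original range.
It also shows that three mutations suffice to reach an acyclic quiver whenever one can be reached.

The obstructions we use are known.
The Markov invariant is due to Fomin and Neville \cite{FN}, and Neville \cite{Nev} used it to rule out mutation-acyclicity.
Its comparison with the Pfaffian appears in \cite[Section 2]{AHJL2}, together with the obstruction given by vortices.
We derive both obstructions directly from a theorem of Seven \cite{Sev15}, on which \cite{Nev} also rests, so no cyclic orderings are needed.
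Our contribution is the proof: Lemma \ref{lem:forbidden} replaces a search for acyclic quivers with given invariants, and \S\ref{sec:results} replaces the census.
We claim no novelty for the classification itself, and we have not compared the wording of our criterion with that of \cite[Section 6]{AHJL2}.

In \S\ref{sec:bg} we collect the results we cite, give the counterexample, and state the theorem.
In \S\ref{sec:inv} we compute two invariants and restrict their values.
The theorem is proved in \S\ref{sec:results}, and \S\ref{sec:conc} concludes.
The appendix recovers the class counts of \cite{AHJL1}.

\section{Background}\label{sec:bg}

\subsection{Quiver Mutation}

\begin{definition}
A \emph{quiver} $Q$ of \emph{rank} $n$ is a directed multigraph on $\{1,\dots,n\}$ with no loops or oriented 2-cycles.
Its matrix $B=(b_{ij})$ records the number of arrows $i\to j$ minus the number of arrows $j\to i$.
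If $b_{ij}\neq0$, we call $ij$ an \emph{edge} of \emph{weight} $|b_{ij}|$.
The \emph{mutation} $\mu_kQ$ is formed by adding an arrow $i\to j$ for each path $i\to k\to j$, reversing the arrows at $k$, and cancelling 2-cycles.
The quivers reachable from $Q$ by mutations form its class $[Q]$.
We call $Q$ \emph{mutation-acyclic} if $[Q]$ contains a quiver with no oriented cycle, and \emph{non-mutation-acyclic} otherwise.
\end{definition}

Mutation preserves connectedness and commutes with reversing all arrows.
It also preserves $\det B$, since it acts on $B$ by a unimodular congruence \cite[proof of Lemma 3.2]{BFZ}.

\begin{ex}\label{ex:family}
For nonnegative integers $a,\dots,f$, let $Q(a,b,c,d;e,f)$ be the quiver
\[
1\xrightarrow{\,a\,}2\xrightarrow{\,b\,}3\xrightarrow{\,c\,}4\xrightarrow{\,d\,}1,
\qquad 3\xrightarrow{\,e\,}1,\qquad 2\xrightarrow{\,f\,}4 .
\]
Mutation at 1 reverses the arrows at 1 and gives $b_{23}=b-ae$ and $b_{24}=f-ad$.
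Mutation at 2 reverses the arrows at 2 and gives $b_{31}=e-ab$ and $b_{41}=d-af$.
Ordering the vertices as $2,1,3,4$ and as $3,4,2,1$, respectively, we see that
\begin{equation}\label{eq:test}
\begin{aligned}
&\mu_1Q \text{ is acyclic if } b\ge ae \text{ and } f\ge ad,\\
&\mu_2Q \text{ is acyclic if } e\ge ab \text{ and } d\ge af.
\end{aligned}
\end{equation}
\end{ex}

\subsection{Mutation-Acyclicity in Rank 3}

\begin{theorem}[Beineke--Br\"ustle--Hille \cite{BBH}]\label{thm:BBH}
An oriented triangle with weights $x,y,z$ is non-mutation-acyclic if and only if $x,y,z\ge2$ and $x^2+y^2+z^2-xyz\le4$.
\end{theorem}

We need only two instances: the \emph{Markov quiver}, with weights $2,2,2$, and the triangle with weights $2,3,3$.

\subsection{Known Obstructions in Rank 4}\label{sec:known}

\begin{proposition}[Buan--Marsh--Reiten {\cite[Corollary 5.3]{BMR}}]\label{prop:BMR}
Every full subquiver of a mutation-acyclic quiver is mutation-acyclic.
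\end{proposition}

The \emph{dreaded torus} is $Q(2,1,1,1;1,1)$.
Mutating it at 1 or at 3 returns the same quiver, with the roles of $1,2,3,4$ played by $2,1,3,4$ or by $2,4,1,3$, respectively.
Reversing all arrows and swapping $1\leftrightarrow2$, $3\leftrightarrow4$ fixes the quiver, so the mutations at 2 and 4 also return copies of it.
Hence it is non-mutation-acyclic.

The remaining obstructions come from symmetric matrices.

\begin{definition}
A \emph{companion} of $Q$ is a symmetric matrix $A$ with $A_{ii}=2$ and $|A_{ij}|=|b_{ij}|$ for $i\ne j$.
For a cycle $Z$ of the underlying simple graph, let $\pi(Z)$ be the product of $-A_{ij}$ over the edges $ij$ of $Z$.
The companion is \emph{admissible} if $\pi(Z)<0$ for every oriented chordless cycle and $\pi(Z)>0$ for every other chordless cycle.
\end{definition}

An acyclic quiver has the admissible companion with $A_{ij}=-|b_{ij}|$ for $i\neq j$, called its \emph{Cartan matrix}.
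The next theorem holds in every rank and builds on work of Speyer and Thomas \cite{ST}.

\begin{theorem}[Seven {\cite[Theorems 1.2--1.4]{Sev15}}]\label{thm:Seven}
Suppose $[Q]$ contains an acyclic quiver with Cartan matrix $A_0$.
Then $Q$ has an admissible companion $C^{T}A_0C$, where $C\in GL_n(\mathbb Z)$ is the matrix of $c$-vectors.
\end{theorem}

A \emph{vortex} is an oriented triangle together with a source or sink joined to all three of its vertices.
For any companion, the product of $\pi(Z)$ over its four triangles is positive, because each edge occurs twice.
Exactly one of these triangles is oriented, so no companion is admissible.
Thus a vortex is non-mutation-acyclic (compare \cite[Section 4]{LM} and \cite[Lemma 2.7]{AHJL2}).

All admissible companions of a quiver have the same determinant.
Indeed, the Leibniz formula expresses $\det A$ through the squares $A_{ij}^2$ and the products $\pi(Z)$.
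Admissibility fixes $\pi$ on chordless cycles.
It then fixes $\pi$ on all cycles, since $\pi(Z)A_{ij}^2=\pi(Z_1)\pi(Z_2)$ when a chord $ij$ splits $Z$ into $Z_1$ and $Z_2$.

\begin{definition}\label{def:DP}
For a rank 4 quiver with an admissible companion $A$, put
\[
P=|b_{12}b_{34}+b_{14}b_{23}-b_{13}b_{24}|=\sqrt{\det B},
\qquad D=\frac{(P-4)^2-\det A}{4}.
\]
We call the pair $(D,P)$ \emph{forbidden} if $D\le0$ or if it is one of
\[
(1,0),\quad(1,3),\quad(1,5),\quad(1,8),\quad(3,4),\quad(4,6).
\]
\end{definition}

The pair $(D,P)$ is unchanged by relabeling and by reversing all arrows.
By Theorem \ref{thm:Seven}, it is defined and constant on the class of any acyclic quiver of rank 4.

\subsection{The Criterion}

The statement in \cite{AHJL1} is the equivalence below with conditions (1) and (2) only.

\begin{theorem}\label{thm:main}
Let $Q$ be a rank 4 quiver with all weights at most 2.
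Then $Q$ is non-mutation-acyclic if and only if at least one of the following holds.
\begin{enumerate}
\item Some $Q'\in[Q]$ has a non-mutation-acyclic full subquiver of rank 3.
\item $Q$ is the dreaded torus, up to relabeling.
\item Some $Q'\in[Q]$ is a vortex.
\item $Q$ is connected, has an admissible companion, and its pair $(D,P)$ is forbidden.
\end{enumerate}
The equivalence remains true if $Q'$ must lie within two mutations of $Q$ in (1), and within one in (3).
If $Q$ is mutation-acyclic, then at most three mutations make it acyclic.
\end{theorem}

The following example shows that (1) and (2) do not suffice.
It is not used in the proof of the theorem.

\begin{ex}\label{ex:counter}
Given a quiver, attach a new vertex $i'$ and an arrow $i\to i'$ to each vertex $i$.
A sequence of mutations at unprimed vertices is \emph{reddening} if it leaves no arrow from an unprimed vertex to a primed one.
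Having a reddening sequence is preserved by mutation and by passing to full subquivers \cite[Theorem 3.1.3 and Corollary 3.2.2]{Mul}.
A non-mutation-acyclic quiver of rank 3 has no reddening sequence (\cite{Sev14}; see also \cite[Lemma 5.8]{Erv}).

Let $V$ be the vortex with triangle $1\to2\to3\to1$, source $4$, and all weights 1.
After mutating at $4,1,2,3,1$ in turn, the arrows at primed vertices are
\[
1'\to3,\qquad 2'\to2,\qquad 3'\to1,\qquad 4'\to4 .
\]
So $V$ has a reddening sequence, and therefore fails (1).
It has no double arrow, so it fails (2).
But $V$ is a vortex, and hence is non-mutation-acyclic.
\end{ex}

\section{Computing the Invariants}\label{sec:inv}

For a labeled quiver of rank 4, write
\[
p=b_{12}b_{34},\qquad q=b_{14}b_{23},\qquad r=b_{13}b_{24},\qquad
T=\sum_{i<j<k}b_{ij}b_{jk}b_{ik}.
\]
Then $P=|p+q-r|$, and the Markov invariant of \cite{FN} is
\[
M=\sum_{i<j}b_{ij}^2+T+pq .
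\]
Let $A$ be the companion with $A_{ij}=-b_{ij}$ for $i<j$.
Expanding its determinant gives
\[
\det A=16-4\sum_{i<j}b_{ij}^2-4T+p^2+q^2+r^2-2(pq+pr+qr)=16-4M+P^2 .
\]
Hence $D=M-2P$ whenever this $A$ is admissible.
We use this in two situations.

\begin{lemma}\label{lem:formula}
If $Q(a,b,c,d;e,f)$ is not acyclic, then it has an admissible companion, and
\begin{equation}\label{eq:DP}
\begin{aligned}
P&=|ac-bd+ef|,\\
D&=a^2+b^2+c^2+d^2+e^2+f^2+(cd-ab)e+(bc-ad)f-abcd-2P .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to show that $A$ is admissible.
The number $-A_{ij}$ is negative on the edges $13$ and $14$, and positive on the other edges.
There are seven possible cycles.
The cycles $123$, $124$, $1234$ are oriented, and each uses exactly one of $13$ and $14$.
The cycles $134$, $234$, $1324$ are not oriented, and each uses both or neither.
The cycle $1243$ is chordless only if $b=d=0$, and then the quiver is acyclic.
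\end{proof}

The inequality $D\ge1$ contained in the next lemma is from \cite[Lemma 2.4]{AHJL2}.

\begin{lemma}\label{lem:forbidden}
The pair $(D,P)$ of a connected mutation-acyclic quiver of rank 4 is not forbidden.
\end{lemma}

\begin{proof}
We may assume that the quiver is acyclic, and labeled so that $b_{ij}\ge0$ for $i<j$.
Then $A$ is its Cartan matrix.
Put $S=(b_{12}-b_{34})^2+(b_{14}-b_{23})^2+(b_{13}-b_{24})^2$.
The identity $D=M-2P$ becomes
\[
D=S+T+pq+4\min(p+q,r),
\]
a sum of nonnegative integers.
Note that if $S=0$, then $p$, $q$, $r$ are squares.

Suppose $(D,P)$ is forbidden, so that $D\le4$.
There are at least three edges, so $P=0$ would give $D=M\ge3$, which is not forbidden.
Thus $P>0$, and one of three cases occurs.

\emph{Both $p+q$ and $r$ are positive.}
Then $D=4$, so $P=6$.
Also $S=pq=0$ and $\min(p+q,r)=1$.
So $p+q$ and $r$ are squares, and the larger is 7, which is absurd.

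\emph{We have $r=0$ and $pq>0$.}
Then $D\ge1$ and $P=p+q\le pq+1\le D+1-S$.
The only forbidden pair with $D\geq 1$ and $0<P\le D+1$ is $(3,4)$.
It forces $S=0$ and $pq=3$, but $S=0$ makes $pq$ a square.

\emph{Exactly one of $p,q,r$ is nonzero.}
Then $P=xy$, where $x,y$ are the weights of the only pair of disjoint edges.
Since the quiver is connected, there are one or two further edges.
If there is one, of weight $z$, then $D=(x-y)^2+z^2$.
So $D\notin\{0,3\}$, and $D\in\{1,4\}$ forces $P=x^2$; no such pair is forbidden.
If there are two, of weights $z,w$, they form a triangle with one of the first two edges, say that of weight $x$.
Then
\[
D=(x-y)^2+z^2+w^2+xzw\ \ge\ |x-y|+2+x\ \ge\ \max(x,y)+2 .
\]
So $D\ge3$ and $P\le(D-2)^2$, which excludes $(3,4)$ and $(4,6)$.
\end{proof}

\section{Results}\label{sec:results}

We now sort the quivers by their oriented triangles.
The test \eqref{eq:test} leaves only a few families, and these are listed in Tables \ref{tab:one} and \ref{tab:two}.

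\begin{proof}[Proof of Theorem \ref{thm:main}]
Each of (1)--(4) implies that $Q$ is non-mutation-acyclic, by \S\ref{sec:known} and Lemma \ref{lem:forbidden}.
It remains to show that every $Q$ either becomes acyclic within three mutations, or satisfies one of (1)--(4) with the stated bounds on $Q'$.
This alternative is unaffected by relabeling and by reversing all arrows.

We may assume that $Q$ is not acyclic, is not a vortex, contains no Markov quiver, and is not made acyclic by one mutation.
In particular, both tests in \eqref{eq:test} fail.
It follows that $Q$ is connected: otherwise $Q=Q(a,b,0,0;e,0)$ with $e$ a largest weight, and $e\ge ab$ unless the triangle is the Markov quiver.

\medskip\noindent
\textbf{Case 1: no oriented triangle.}
Then $Q$ has an oriented 4-cycle, which has no chord because a chord would create an oriented triangle.
If two consecutive weights are 1, a rotation gives $Q(a,1,1,d;0,0)$ with $a\le d$.
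Otherwise a rotation gives $Q(2,2,1,2;0,0)$ or $Q(2,b,2,b;0,0)$.

\medskip\noindent
\textbf{Case 2: exactly one oriented triangle,} say $1\to2\to3\to1$.
If there is a path $i\to4\to j$, the edge $ij$ must point from $i$ to $j$.
Then $i$ and $j$ determine each other, so they are the only neighbors of 4, and we rotate the labels to make $i=3$ and $j=1$.
If there is no such path, we may assume that 4 is a sink.
As $Q$ is not a vortex, we may take its neighbors to be $\{3\}$ or $\{2,3\}$.
So $Q=Q(a,b,c,d;e,f)$ with $a,b,c,e\ge1$, and there are three subcases.

\begin{itemize}
\item[(a)] $d\ge1$ and $f=0$.
By \eqref{eq:test}, $e<ab$.
Since there is no Markov quiver, $e=1$ and $ab\ge2$.
Reversing all arrows and swapping $1\leftrightarrow3$ gives $Q(b,a,d,c;1,0)$.
So we may assume that $a=2$, and that $c\le d$ if $b=2$.

\item[(b)] $d=f=0$.
By \eqref{eq:test}, $b<ae$ and $e<ab$.
So $a=2$ and $b=e$, and hence $b=e=1$.

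\item[(c)] $d=0$ and $f\ge1$.
By \eqref{eq:test}, $b<ae$, so $b=1$ and $ae\ge2$.
We claim that all these quivers have forbidden pairs.
When $d=0$, the formulas \eqref{eq:DP} are symmetric under $(a,c)\leftrightarrow(e,f)$, so it suffices to check the claim for $a=2$.
\end{itemize}

\noindent
\textbf{Case 3: at least two oriented triangles.}
Two such triangles share an edge, say $1\to2$.
Label the other vertices so that $b_{34}\ge0$.
Then $Q=Q(a,b,c,d;e,f)$, and only $c$ can vanish.

If $a=1$, then \eqref{eq:test} shows that $b-e$ and $f-d$ are nonzero and of opposite signs.
This leaves two families.

If $a=2$, then $(b,e)$ and $(f,d)$ lie in $\{(1,1),(1,2),(2,1)\}$.
By \eqref{eq:test}, they are not both $(2,1)$ and not both $(1,2)$.
Reversing all arrows and swapping $1\leftrightarrow2$, $3\leftrightarrow4$ gives $Q(a,d,c,b;f,e)$.
So if either pair is $(1,1)$, we may assume that $(b,e)=(1,1)$.
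This leaves five families.

\medskip
Tables \ref{tab:one} and \ref{tab:two} settle every quiver that remains.
A pair in the tables is the value of $(D,P)$ given by \eqref{eq:DP}; each is forbidden, so (4) holds.
An entry such as ``$\mu_3\mu_2$: order 2431'' means that every arrow of $\mu_3(\mu_2Q)$ points forward in the order $2,4,3,1$, so that quiver is acyclic.
An entry ``triangle'' gives the weights of an oriented triangle in the mutated quiver, so (1) holds by Theorem \ref{thm:BBH}.
The other entries give (2) or (3).
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|}
\hline
\textbf{Case} & \textbf{Quiver} & \textbf{Outcome}\\ \hline
1 & $Q(a,1,1,d;0,0)$, $1\le a\le d$ & $\mu_3\mu_2$: order 2431\\
  & $Q(2,2,1,2;0,0)$ & $\mu_3$: triangle $2,2,2$\\
  & $Q(2,b,2,b;0,0)$, $b=1,2$ & $(0,3)$, $(0,0)$\\ \hline
2(a) & $Q(2,1,c,d;1,0)$, $1\le c\le d$ & $\mu_3\mu_2$: order 2431\\
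  & $Q(2,1,2,1;1,0)$ & $(1,3)$\\
  & $Q(2,2,1,1;1,0)$ & $\mu_4$: triangle $2,2,2$\\
  & $Q(2,2,c,2;1,0)$, $c=1,2$ & $(0,2)$, $(1,0)$\\ \hline
2(b) & $Q(2,1,1,0;1,0)$ & $\mu_4\mu_3$: order 1342\\
  & $Q(2,1,2,0;1,0)$ & $(0,4)$\\ \hline
2(c) & $Q(2,1,c,0;1,f)$ & $(1,3)$, $(1,5)$, $(3,4)$, $(4,6)$\\
  & $Q(2,1,c,0;2,f)$ & $(0,4)$, $(0,6)$, $(0,6)$, $(1,8)$\\ \hline
\end{tabular}
\medskip
\caption{Cases 1 and 2. In the last two rows, $(c,f)$ runs through $(1,1)$, $(2,1)$, $(1,2)$, $(2,2)$.}
\label{tab:one}
\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Quiver} & $c=0$ & $c=1$ & $c=2$\\ \hline
$Q(1,2,c,2;1,1)$ & $(1,3)$ & $\mu_2\mu_1$: order 1324 & $\mu_2\mu_1$: order 1324\\
$Q(1,1,c,1;2,2)$ & $(1,3)$ & $\mu_1$: vortex & $\mu_1$: vortex\\ \hline
$Q(2,1,c,1;1,1)$ & $\mu_4\mu_3$: order 1342 & dreaded torus & $(0,4)$\\
$Q(2,1,c,2;1,1)$ & $\mu_3\mu_1\mu_2$: order 1432 & $\mu_3\mu_1\mu_2$: order 1432 & $(1,3)$\\
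$Q(2,1,c,1;1,2)$ & $\mu_3\mu_1$: order 2314 & $(1,3)$ & $(1,5)$\\
$Q(2,2,c,2;1,1)$ & $(0,3)$ & $\mu_3\mu_1$: triangle $2,3,3$ & $(0,1)$\\
$Q(2,1,c,1;2,2)$ & $(0,3)$ & $(-1,5)$ & $(0,7)$\\ \hline
\end{tabular}
\medskip
\caption{Case 3.}
\label{tab:two}
\end{table}

\section{Conclusion}\label{sec:conc}

For rank 4 quivers with weights at most 2, mutation-acyclicity is decided by two determinants, at most three mutations, and one exceptional quiver.
The bound on the weights enters only in \S\ref{sec:results}, so the test \eqref{eq:test} and both lemmas are available for larger weights.
The bound of three mutations does not extend: without a limit on the weights, no fixed number of mutations suffices \cite[Corollary 3.6]{AHJL2}.

\appendix
\section{Class Counts}

As a check on the proof, we recover the counts of \cite{AHJL1}.
All quivers here have weights at most 2 and are counted up to isomorphism.
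By Burnside's lemma, the numbers of quivers of rank 4 and of rank 3 are
\[
\frac{5^6+6\cdot5^3+3\cdot5^2+8\cdot5^2+6\cdot5}{24}=695
\qquad\text{and}\qquad
\frac{5^3+3\cdot5+2\cdot5}{6}=25 .
\]
In rank 4, then, 25 quivers have an isolated vertex, and 3 more consist of two disjoint edges.
This leaves 667 connected quivers.
The non-mutation-acyclic ones among them are as follows.

\begin{itemize}
\item \emph{Those containing a Markov quiver.}
A fourth vertex can be attached to it in $(5^3+2\cdot5)/3-1=44$ ways, up to rotation.
Only $Q(2,2,c,2;2,2)$ with $c=1,2$ arise twice, which leaves 42.
\item \emph{The other vortices.}
The triangles with weights $1,1,1$ and $1,1,2$ and $1,2,2$ give $2(4+8+8)=40$.
\item \emph{Cases 1 and 2.}
Case 1 gives 3.
Undoing the symmetries used in the proof, subcases (a), (b), (c) give 6, 2, and 24.
\item \emph{Case 3.}
For $c=0$, swapping $3\leftrightarrow4$ identifies the four forbidden entries in pairs, giving 2.
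For $c>0$ there are eleven non-mutation-acyclic entries.
The three in the fourth and fifth rows count twice because of reversal, giving 14.
\end{itemize}

The total is $42+40+35+16=133$, and the other 534 are mutation-acyclic.
Both numbers agree with \cite{AHJL1}.

\end{document}
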